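# Sharp Bounds on Regularized Genuine Multipartite Entanglement in Terms of Bipartite Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The conference key distillable from an $M$-partite state is bounded by its regularized relative entropy of genuine multipartite entanglement (GME). We ask how far this quantity is determined by the regularized relative entropies of entanglement $E_T^\infty$ across the bipartite cuts $T$. For every finite-dimensional state, we show that it lies between the harmonic sum $(\sum_T 1/E_T^\infty)^{-1}$ and the minimum $\min_T E_T^\infty$. Neither bound can be improved: any positive cut values, together with any GME value in this interval, are realized to arbitrary accuracy by some state. In particular, for explicit mixed states of $M-1$ qutrits and one qubit, the distillable entanglement across every cut exceeds the regularized GME by a factor arbitrarily close to $2^{M-1}-1$, which is optimal. The GME bound on the conference key can thus be exponentially tighter than every bound obtained from a bipartition. The same separation holds for a broadcast channel with a qubit input. Our bounds hold for both the lower and the upper limit in the regularization.

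## I. Introduction

A conference key among $M$ parties is, in particular, a key between any group of them and the rest. The usual way to bound its rate is therefore to divide the parties into two groups, apply a bipartite entanglement measure, and minimize over the divisions.

Das, Bäuml, Winczewski, and Horodecki [1] found a different route. They proved that multipartite private states are genuinely multipartite entangled. From this they deduced that the distillable conference key is at most $E^\infty_{\rm GE}$, the regularized relative entropy distance to the biseparable states.

Is this bound anything more than the smallest bipartite one? On a single copy the two measures differ, since a mixture of states separable across different cuts can be entangled across all cuts. On many copies one would expect the difference to disappear. The number of cuts does not grow with the number of copies, so revealing which cut was used in a mixture appears to cost only a constant number of bits. Moreover, every state that is entangled across all cuts has a genuinely entangled tensor power [2].

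We show that this expectation fails, and we determine by how much. One can always certify genuine entanglement by dividing the copies among the cuts and testing each cut on its own share. This strategy gives the harmonic sum of the cut entanglements. We construct states for which no collective measurement does appreciably better.

Section II summarizes the results and their relation to earlier work, and Section III fixes notation. Section IV proves the general bounds, and Section V shows that they are sharp. Section VI applies them to conference key agreement, and Section VII lists open questions. The longer proofs are in the appendices.

## II. Summary of the main results

There are $m=2^{M-1}-1$ cuts of $M$ parties. For nonnegative numbers $e=(e_T)$ indexed by the cuts, let

$$
\mathsf H(e):=\Big(\sum_T \frac1{e_T}\Big)^{-1},
$$

with $\mathsf H(e)=0$ if some $e_T$ vanishes. Biseparability is not preserved by tensor products, so the limit defining $E^\infty_{\rm GE}$ is not known to exist. We denote the lower and upper limits by $\underline E^\infty_{\rm GE}$ and $\overline E^\infty_{\rm GE}$. Every finite-dimensional state satisfies (Theorem 1)

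$$
\mathsf H\big((E^\infty_T)_T\big)\le \underline E^\infty_{\rm GE}\le\overline E^\infty_{\rm GE}\le\min_T E_T^\infty. \tag{1}
$$

Our main result is that, up to closure, Eq. (1) is the only constraint between the cut values and either regularization (Theorem 3). In the states we construct, the entanglement across each cut is almost entirely distillable, so the gap is not an effect of bound entanglement.

The construction is a weakly entangled Greenberger–Horne–Zeilinger (GHZ) state mixed with fully separable noise (Theorem 2). Across any one cut, the two sides can filter out the noise. On many copies, the GHZ state is close to a superposition of polynomially many terms, and the noise makes each term only weakly entangled across a suitable cut.

It follows that a state can yield nearly one ebit per copy across every cut, but at most about $1/m$ bits of conference key (Corollary 2).

### A. Relation to prior works

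The activation of genuine entanglement by taking copies was studied in Refs. [3, 4], and its role in conference key agreement in Ref. [5]. Palazuelos and de Vicente [2] proved that it occurs exactly for the states that are entangled across every cut. The lower bound in Eq. (1) is a quantitative form of their theorem. It follows quickly from the generalized quantum Stein's lemma [6–8], and our contribution is mainly its optimality.

Murray *et al.* [9] introduced a Rains analogue of the relative entropy of GME. For asymptotic bounds they use the minimum of the bipartite Rains entanglement over cuts, and they show that the two measures agree on networks of Bell pairs. Our states separate the regularizations of these measures as well (Remark 1). For networks of Bell or GHZ states, converse bounds below the minimum cut have recently been obtained [10, 11]. Those results concern the distillation rates of particular pure states, rather than the value of $E^\infty_{\rm GE}$.

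The closest precedent comes from hypothesis testing. Berta, Brandão, and Hirche [12] showed that a composite Stein exponent can be smaller than the worst pairwise exponent. Mosonyi, Szilágyi, and Weiner [13] showed that two tensor-power alternatives suffice, using the matrix geometric mean (see also Ref. [14]). These examples suggested that the last inequality in Eq. (1) could be strict. They do not imply it, because here each alternative is the whole set of states separable across a cut. They also do not give the size of the gap.

We borrow several techniques. Noise that hides a GHZ coherence across selected cuts goes back to Dür and Cirac [15]. Comparing a term $p\log(1/p)$ with terms of order $p$ is the log-singularity method of Siddhu [16]. Our pigeonhole step resembles that of the polynomial method [17]. Proposition 1 follows the strategy of Refs. [6, 8], in which a constant overlap is amplified by altering few copies. We implement it with a Chebyshev approximation to a projector, as in Ref. [18], and claim no novelty for that method.

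## III. Preliminaries

### A. Notations and definitions

All systems are finite dimensional, $M\ge3$, and logarithms are to base two. We write $[x]:=|x\rangle\langle x|$ for a vector that need not be normalized. By the Cauchy–Schwarz inequality, any random vector satisfies

$$
[\,\mathbb E\,x\,]\le \mathbb E\,[x]. \tag{2}
$$

A *cut* is a nonempty set $T\subseteq\{1,\dots,M-1\}$, and $\bar T$ is its complement in $\{1,\dots,M\}$. Let ${\rm SEP}_T$ be the set of states separable across $T:\bar T$. The set ${\rm BS}$ of biseparable states is the convex hull of all the sets ${\rm SEP}_T$. When there are several copies, each party holds its share of every copy.

A *test* is an operator $0\le Q\le \mathbb 1$. Let $D$ be the quantum relative entropy and, for $\varepsilon\in(0,1)$, let

$$
D_h^\varepsilon(\rho\|\sigma):=-\log\min_Q\{\operatorname{Tr}Q\sigma:\operatorname{Tr}Q\rho\ge1-\varepsilon\}.
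$$

Minimizing $D$ and $D_h^\varepsilon$ over $\sigma\in{\rm SEP}_T$ defines $E_T$ and $E^\varepsilon_{h,T}$. Minimizing over $\sigma\in{\rm BS}$ defines $E_{\rm GE}$ and $E^\varepsilon_{h,\rm GE}$. We set $E_T^\infty(\rho):=\lim_n\frac1nE_T(\rho^{\otimes n})$ and

$$
\underline E^\infty_{\rm GE}(\rho):=\liminf_n\tfrac1nE_{\rm GE}(\rho^{\otimes n}),\qquad
\overline E^\infty_{\rm GE}(\rho):=\limsup_n\tfrac1nE_{\rm GE}(\rho^{\otimes n}).
$$

The entanglement distillable by local operations and classical communication (LOCC) between the two sides of $T$ is denoted by $E_{D,T}$. It satisfies $E_{D,T}\le E_T^\infty$. The distillable conference key is $K_D$. The number of conference key bits obtainable in one shot, with fidelity at least $1-\varepsilon$ to a private state, is $K_D^{(1,\varepsilon)}$ [1].

### B. Known results

We use the following facts.

**(F1)** By the minimax theorem, $2^{-E^\varepsilon_{h,\rm GE}(\rho)}$ is the minimum of $\max_{\sigma\in\rm BS}\operatorname{Tr}Q\sigma$ over tests with $\operatorname{Tr}Q\rho\ge1-\varepsilon$. The same holds for each cut.

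**(F2)** $D_h^\varepsilon(\rho\|\sigma)\le (D(\rho\|\sigma)+1)/(1-\varepsilon)$ [19].

**(F3)** $\frac1nE^\varepsilon_{h,T}(\rho^{\otimes n})\to E_T^\infty(\rho)$ for every $\varepsilon\in(0,1)$ [7, 8].

**(F4)** If two states in total dimension $d$ have trace distance at most $\delta$, their values of $E_{\rm GE}$, or of $E_T$, differ by at most $\delta\log d+2$ [20, Lemma 7].

**(F5)** The distillable entanglement of a bipartite state is at least $S(B)-S(AB)$ [21].

**(F6)** A biseparable state has fidelity at most $1/K$ with the $K$-level GHZ state, and $K_D^{(1,\varepsilon)}\le E^\varepsilon_{h,\rm GE}$ [1, Theorems 1 and 8].

**Lemma 1.** *Suppose that $0\le\tilde\rho_n\le2^{R_n}\sigma_n$ with $\sigma_n\in{\rm BS}$, and that $\|\tilde\rho_n-\rho^{\otimes n}\|_1\to0$. Then, for every fixed $\varepsilon\in(0,1)$,*

$$
E_{\rm GE}(\rho^{\otimes n})\le R_n+o(n),\qquad E^\varepsilon_{h,\rm GE}(\rho^{\otimes n})\le R_n+O(1).
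$$

*The same holds for $E_T$ and $E^\varepsilon_{h,T}$ if $\sigma_n\in{\rm SEP}_T$.*

*Proof.* By operator monotonicity of the logarithm, the state $\tilde\rho_n/\operatorname{Tr}\tilde\rho_n$ has relative entropy at most $R_n+o(1)$ to $\sigma_n$. The first claim follows from (F4). If $\operatorname{Tr}Q\rho^{\otimes n}\ge1-\varepsilon$, then $2^{R_n}\operatorname{Tr}Q\sigma_n\ge1-\varepsilon-o(1)$, which gives the second. ∎

## IV. Testing for genuine multipartite entanglement

We first identify the relative entropy of GME as a testing exponent. This does not follow from the statement of the generalized Stein's lemma in Refs. [7, 8], which assumes closure under tensor products. See Appendix A for the proof.

**Proposition 1.** *For every state $\rho$ and every $\varepsilon\in(0,1)$,*

$$
E^\varepsilon_{h,\rm GE}(\rho^{\otimes n})=E_{\rm GE}(\rho^{\otimes n})+o(n).
$$

**Theorem 1.** *Every finite-dimensional $M$-partite state satisfies Eq. (1).*

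*Proof.* The upper bound holds because ${\rm SEP}_T\subseteq{\rm BS}$.

For the lower bound, we may assume that $h:=\mathsf H((E_T^\infty)_T)$ is positive. Assign disjoint blocks of $\lfloor nh/E_T^\infty\rfloor$ copies to the cuts $T$. Together they contain at most $n$ copies. By (F1) and (F3), there is a test $Q_T$ on block $T$ that accepts the copies of $\rho$ with probability at least $1-\varepsilon/m$. It accepts every state in ${\rm SEP}_T$ with probability at most $2^{-nh+o(n)}$.

Let $Q=\bigotimes_TQ_T$, extended by the identity to unused copies. Then $\operatorname{Tr}Q\rho^{\otimes n}\ge1-\varepsilon$. Since $Q\le Q_T\otimes\mathbb 1$, and discarding copies preserves ${\rm SEP}_T$, we have $\operatorname{Tr}Q\sigma\le2^{-nh+o(n)}$ on each ${\rm SEP}_T$. By linearity this holds on ${\rm BS}$. Thus $E^\varepsilon_{h,\rm GE}(\rho^{\otimes n})\ge nh-o(n)$, and Proposition 1 completes the proof. ∎

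To reach values inside the interval in Eq. (1), we use the following lemma, proved in Appendix B.

**Lemma 2.** *Let $|\Gamma\rangle=\sum_x\sqrt{r_x}\,|x\rangle^{\otimes M}$, where the finite distribution $r$ has entropy $a$. Replacing $\rho$ by $\rho\otimes[\Gamma]$ increases both $\underline E^\infty_{\rm GE}$ and $\overline E^\infty_{\rm GE}$ by exactly $a$.*

## V. Optimality of the bounds

### A. A family of noisy GHZ states

Parties $1,\dots,M-1$ hold qutrits and party $M$ holds a qubit. Fix $p\in(0,1/2]$, $t\in(0,\pi/2)$, and a number $\lambda_T\in(0,1]$ for each cut. Define

$$
|\Psi\rangle:=\sqrt{1-p}\,|0\rangle^{\otimes M}+\sqrt p\,|1\rangle^{\otimes M},\qquad
|u_\pm\rangle:=\sin t\,|1\rangle\pm\cos t\,|2\rangle .
$$

Let $S$ range over all $m+1$ subsets of $\{1,\dots,M-1\}$, including the empty set. Let $|v_S\rangle$ be the product vector with $|u_+\rangle$ on the qutrits in $S$, $|u_-\rangle$ on the other qutrits, and $|1\rangle$ on the qubit.

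For a cut $T$, obtain $|w_{S,T}\rangle$ from $|v_S\rangle$ by resetting every party on one side of the cut to $|0\rangle$. The side that is reset is $\bar T$ if $S\subsetneq T$, and $T$ otherwise. Give this vector the weight

$$
q_{S,T}:=\begin{cases}1,&S\ne T,\\ p^{\lambda_T},&S=T.\end{cases}
$$

Our state is

$$
\rho:=\frac{[\Psi]+\tau}{Z},\qquad \tau:=\sum_{S,T}q_{S,T}[w_{S,T}],\qquad Z:=1+\operatorname{Tr}\tau. \tag{3}
$$

The noise $\tau$ is fully separable.

**Theorem 2.** *Put $\ell=\log(1/p)$, $c=(\cos t)^{2(M-1)}$, and $\Lambda=(\sin t)^{-2(M-1)}$. For every cut $T$, the state in Eq. (3) satisfies*

$$
E_{D,T}(\rho)\ge \frac pZ\,c\,(\lambda_T\ell-2), \tag{4}
$$

$$
E_T^\infty(\rho)\le\frac pZ\,(\lambda_T\ell+3\Lambda), \tag{5}
$$

$$
\overline E^\infty_{\rm GE}(\rho)\le\frac pZ\,\big(\mathsf H(\lambda)\,\ell+3\Lambda\big). \tag{6}
$$

The proof is in Appendix C. Its starting point is $|u_+\rangle+|u_-\rangle=2\sin t\,|1\rangle$, which gives

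$$
|1\rangle^{\otimes M}=\frac{\sqrt\Lambda}{m+1}\sum_S|v_S\rangle. \tag{7}
$$

Informally, $n$ copies of $\rho$ contain about $np/Z$ excitations $|1\rangle^{\otimes M}$, and Eq. (7) splits each of them into types $S$. Because of the noise, an excitation of type $S$ costs $\lambda_S\ell$ bits across the cut $S$, and nothing of order $\ell$ across any other cut. Every term in the expansion contains few excitations of some type, and it is charged to that cut.

For small $t$, the terms of Eq. (7) nearly cancel. Each cut can then extract almost the full amplitude of $|1\rangle^{\otimes M}$ from its own term. The price of the cancellation is the constant $\Lambda$, which does not depend on $p$.

**Corollary 1.** *For every $M\ge3$ and $\delta\in(0,1)$, there is a state of $M-1$ qutrits and one qubit with*

$$
\min_TE_{D,T}\ge(2^{M-1}-1-\delta)\,\overline E^\infty_{\rm GE}>0 .
$$

*Conversely, every finite-dimensional state obeys $\min_TE_{D,T}\le(2^{M-1}-1)\,\underline E^\infty_{\rm GE}$.*

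*Proof.* Take all $\lambda_T=1$, so that $\mathsf H(\lambda)=1/m$. The ratio of the right-hand sides of Eqs. (4) and (6) tends to $cm$ as $p\to0$, and $c\to1$ as $t\to0$. Positivity and the converse follow from Theorem 1, since $\mathsf H(e)\ge\min_Te_T/m$. ∎

For a concrete instance, take $M=3$, $t=\pi/6$, $p=2^{-300}$, and all $\lambda_T=1$. Then $E_{D,T}\ge167\,p/Z$ for all three cuts, whereas $\overline E^\infty_{\rm GE}\le148\,p/Z$.

### B. Arbitrary cut values

**Theorem 3.** *Let $M\ge3$, let $e_T>0$ be given for every cut, and let $\mathsf H(e)\le g\le\min_Te_T$. For every $\delta>0$, there is a finite-dimensional $M$-partite state $\omega$ such that*

$$
e_T-\delta\le E_{D,T}(\omega)\le E_T^\infty(\omega)\le e_T+\delta\quad\text{for all }T,
$$

$$
g-\delta\le\underline E^\infty_{\rm GE}(\omega)\le\overline E^\infty_{\rm GE}(\omega)\le g+\delta .
$$

*Proof.* By perturbing $g$, we may assume $g<\min_Te_T$. The continuous function $a\mapsto a+\mathsf H((e_T-a)_T)$ equals $\mathsf H(e)$ at $a=0$ and $\min_Te_T$ at $a=\min_Te_T$. Choose $a$ at which it equals $g$. Then $f_T:=e_T-a$ is positive for all $T$.

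Let $s=\max_Tf_T$ and $\lambda_T=f_T/s$. Take $\rho$ from Eq. (3) and $\Gamma$ of entropy $a$ as in Lemma 2, and set

$$
\omega:=\rho^{\otimes N}\otimes[\Gamma],\qquad N:=\lceil sZ/(p\ell)\rceil .
$$

Fix $t$ and let $p\to0$. Then $Np\ell/Z\to s$ and $Np/Z\to0$, so Theorem 2 gives

$$
cf_T-o(1)\le E_{D,T}(\rho^{\otimes N})\le E_T^\infty(\rho^{\otimes N})\le f_T+o(1),
$$

$$
\overline E^\infty_{\rm GE}(\rho^{\otimes N})\le N\,\overline E^\infty_{\rm GE}(\rho)\le\mathsf H(f)+o(1).
$$

Theorem 1 then gives $\underline E^\infty_{\rm GE}(\rho^{\otimes N})\ge c\,\mathsf H(f)-o(1)$.

Appending $\Gamma$ raises each $E_{D,T}$ by at least $a$ and each $E_T^\infty$ by at most $a$. By Lemma 2, it raises both GME quantities by $a$. It remains to choose first $t$ and then $p$ small enough. ∎

## VI. Application to conference key agreement

### A. Key distillation from states

Proposition 1 and (F6) imply, for every $\varepsilon\in(0,1)$,

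$$
\limsup_n\tfrac1nK_D^{(1,\varepsilon)}(\rho^{\otimes n})\le\overline E^\infty_{\rm GE}(\rho). \tag{8}
$$

The bound of Ref. [1, Proposition 2] is therefore a strong converse. Theorem 3 with $e_T=1$ and $g=1/m$ gives the following.

**Corollary 2.** *For every $M\ge3$ and $\delta>0$, there is a finite-dimensional state with $E_{D,T}\ge1-\delta$ across every cut and*

$$
K_D\le\frac1{2^{M-1}-1}+\delta .
$$

*At any rate above this bound, the fidelity of the key tends to zero.*

**Remark 1.** On these states, every upper bound on a bipartite key or distillation rate is at least $1-\delta$. So is the regularized relative entropy distance to the fully separable states. The multipartite squashed entanglement bound $\frac1M\inf I(A_1:\cdots:A_M|E)$ of Ref. [22] is at least $2(1-\delta)/M$, because

$$
I(A_1:\cdots:A_M|E)\ge I(T:\bar T|E)\ge2E_{D,T}.
$$

For $\delta\le1/m$, the GME bound improves on all of these by a factor exponential in $M$. The same gap separates the regularized multipartite Rains entanglement of Ref. [9] from its bipartite counterparts. Indeed, the former is at most $\overline E^\infty_{\rm GE}$, while the latter are at least $E_{D,T}$.

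**Remark 2.** The GME bound can be nearly tight while all cut bounds are exponentially loose. Let $M\ge8$, and take $e_T=1$ and $a=100/m$ in the proof of Theorem 3. The factor $\Gamma$ alone gives $K_D\ge a$. For small $\delta$, we have $\overline E^\infty_{\rm GE}\le a+(1-a)/m+\delta\le1.01\,a$. The GME bound thus determines $K_D$ within one percent, whereas every cut bound is at least $1-\delta$.

### B. Multiplex channels

**Corollary 3.** *For every $M\ge3$ and $\delta\in(0,1)$, there is a broadcast channel with a qubit input and $M-1$ receivers that has the following property. Its LOCC-assisted quantum capacity across every cut is positive, and is at least $2^{M-1}-1-\delta$ times its LOCC-assisted strong converse conference key capacity.*

*Proof.* Take $\rho$ from Corollary 1. The channel prepares $\rho$ and performs a Bell measurement on its input and the qubit of $\rho$. It gives each receiver one qutrit and the measurement outcome.

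This channel can be simulated by LOCC from one copy of $\rho$, with the sender as party $M$. Any adaptive protocol with $n$ uses is therefore an LOCC protocol on $\rho^{\otimes n}$, and Eq. (8) applies. Conversely, sending half of a Bell pair produces $\rho$ up to a known Pauli operator on the sender's qubit. The capacity across $T$ is thus at least $E_{D,T}(\rho)$. ∎

## VII. Discussion

We have determined, up to closure, the values that the regularized relative entropy of GME can take when the entanglement across all cuts is given. The minimum over cuts is only one end of this range. Near the other end, the number of copies needed to certify genuine entanglement at a very small error probability is essentially the sum of the numbers needed for the individual cuts. Optimizing over biseparable states in Ref. [1] can therefore improve an asymptotic bound by a factor that is exponential in the number of parties.

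Several questions remain. We have not proved that $\underline E^\infty_{\rm GE}=\overline E^\infty_{\rm GE}$ for all states, or that a positive harmonic sum is ever attained exactly. Our estimates need very small $p$, so the examples with one ebit per cut have very large local dimension. It would be useful to know how large the gap can be at moderate dimension and entanglement. Finally, the conference key of the states in Eq. (3) may lie well below even the GME bound.

## Appendix A: Proof of Proposition 1

Fix $\varepsilon$, and let $\sigma\in{\rm BS}$ attain $R:=E^\varepsilon_{h,\rm GE}(\rho^{\otimes n})$. Let $d$ be the dimension of the space of $\rho$, and let $|\psi\rangle$ purify $\rho$ with environment $E$.

*Step 1: a constant overlap.* Let $\Delta$ be the positive part of $\rho^{\otimes n}-2^R\sigma$, with support projector $Q$. Then

$$
\operatorname{Tr}\Delta=\operatorname{Tr}Q\rho^{\otimes n}-2^R\operatorname{Tr}Q\sigma .
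$$

Either $\operatorname{Tr}Q\rho^{\otimes n}<1-\varepsilon$ or $\operatorname{Tr}Q\sigma\ge2^{-R}$. In both cases $\operatorname{Tr}\Delta\le1-\varepsilon$.

Regard $|\psi\rangle^{\otimes n}$ as a matrix $X$ with $XX^\dagger=\rho^{\otimes n}$, and let $Y$ be the block row $(\sqrt{2^R\sigma}\ \ \sqrt\Delta)$. Since $XX^\dagger\le YY^\dagger$, we have $X=YC$ for a contraction $C$. The two blocks of $C$ give a decomposition $|\psi\rangle^{\otimes n}=|x\rangle+|y\rangle$ with

$$
\operatorname{Tr}_E[x]\le2^R\sigma,\qquad \|y\|^2\le\operatorname{Tr}\Delta\le1-\varepsilon .
$$

Hence $\|x\|\le2$, and $\gamma:=\langle\psi^{\otimes n}|x\rangle$ satisfies $|\gamma|\ge1-\sqrt{1-\varepsilon}\ge\varepsilon/2$.

*Step 2: amplification.* Let $\Pi_i$ be the projector $[\psi]$ on copy $i$, and let $W=\sum_i(\mathbb 1-\Pi_i)$. The spectrum of $W$ lies in $\{0,\dots,n\}$, and its kernel is spanned by $|\psi\rangle^{\otimes n}$. With $k=\lceil n^{2/3}\rceil$ and the Chebyshev polynomial $\mathsf T_k$, put

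$$
P(j):=\frac{\mathsf T_k(1+2(1-j)/n)}{\mathsf T_k(1+2/n)} .
$$

Then $P(0)=1$. Since $\mathsf T_k(1+2/n)\ge1+2k^2/n$, we have $|P(j)|\le n^{-1/3}$ for $1\le j\le n$. The vector $|\tilde x\rangle:=P(W)|x\rangle/\gamma$ is therefore within distance $4n^{-1/3}/\varepsilon$ of $|\psi\rangle^{\otimes n}$. In particular, $\tilde\rho_n:=\operatorname{Tr}_E[\tilde x]$ satisfies $\|\tilde\rho_n-\rho^{\otimes n}\|_1\to0$.

*Step 3: domination.* Expand $P(W)=\sum_{|J|\le k}b_J\Pi_J$, where $\Pi_J=\prod_{i\in J}\Pi_i$. The corresponding multilinear polynomial is bounded by one on $\{0,1\}^n$. Möbius inversion gives $|b_J|\le2^{|J|}$, so

$$
B:=\sum_J|b_J|\le(2n+2)^k .
$$

Let $\sigma_J$ be obtained from $\sigma$ by replacing the copies in $J$ with maximally mixed states. This is a local operation, so $\sigma_J\in{\rm BS}$. We have

$$
\operatorname{Tr}_E[\Pi_Jx]\le\rho^{\otimes J}\otimes\operatorname{Tr}_J\operatorname{Tr}_E[x]\le d^k2^R\sigma_J .
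$$

By Eq. (2),

$$
\tilde\rho_n\le\frac{4B^2d^k}{\varepsilon^2}\,2^R\sum_J\frac{|b_J|}B\,\sigma_J\le2^{R+o(n)}\sigma',\qquad\sigma'\in{\rm BS}.
$$

*Step 4: conclusion.* For every fixed $\varepsilon'\in(0,1)$, Lemma 1 shows that both $E_{\rm GE}(\rho^{\otimes n})$ and $E^{\varepsilon'}_{h,\rm GE}(\rho^{\otimes n})$ are at most $E^\varepsilon_{h,\rm GE}(\rho^{\otimes n})+o(n)$. The first of these bounds is one half of the proposition. The second, together with (F2) and $E_{\rm GE}(\rho^{\otimes n})\le n\log d$, gives

$$
\limsup_n\tfrac1n\big(E^{\varepsilon'}_{h,\rm GE}(\rho^{\otimes n})-E_{\rm GE}(\rho^{\otimes n})\big)\le\frac{\varepsilon\log d}{1-\varepsilon}.
$$

Letting $\varepsilon\to0$ proves the other half. ∎

## Appendix B: Proof of Lemma 2

The state $\hat\Gamma=\sum_xr_x|x\rangle\langle x|^{\otimes M}$ is fully separable, and $D([\Gamma]\|\hat\Gamma)=a$. Tensoring a biseparable state with $\hat\Gamma^{\otimes n}$ keeps it biseparable. The increase is therefore at most $a$.

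For the converse, fix $\delta>0$. By Proposition 1 and (F1), there is a test $Q$ with $\operatorname{Tr}Q\rho^{\otimes n}\ge3/4$ and

$$
\beta:=\max_{\sigma\in\rm BS}\operatorname{Tr}Q\sigma=2^{-E_{\rm GE}(\rho^{\otimes n})+o(n)} .
$$

Let $|\Gamma_n\rangle$ be the part of $|\Gamma\rangle^{\otimes n}$ supported on strings $x$ of probability $r_x\le2^{-n(a-\delta)}$. Its norm tends to one. For large $n$, the test $Q\otimes[\Gamma_n]$ thus accepts $(\rho\otimes[\Gamma])^{\otimes n}$ with probability at least $1/2$.

Let $|\phi\rangle\otimes|\phi'\rangle$ be a product of unit vectors across some cut. Its partial inner product with $|\Gamma_n\rangle$ is $\sum_x\sqrt{r_x}\,|\phi_x\rangle\otimes|\phi'_x\rangle$, summed over the retained strings. Here $\sum_x\|\phi_x\|^2\le1$ and $\sum_x\|\phi'_x\|^2\le1$. Each summand is a product across the same cut, so

$$
\Big\|\sqrt Q\sum_x\sqrt{r_x}\,|\phi_x\rangle|\phi_x'\rangle\Big\|\le\sqrt\beta\sum_x\sqrt{r_x}\,\|\phi_x\|\,\|\phi'_x\|\le\sqrt{\beta\,2^{-n(a-\delta)}} .
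$$

By linearity, the test accepts every biseparable state with probability at most $\beta\,2^{-n(a-\delta)}$. Apply Proposition 1 to $\rho\otimes[\Gamma]$ and let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 2

### 1. Distillation across a cut

Let $|u_\pm^\perp\rangle=\cos t\,|1\rangle\mp\sin t\,|2\rangle$. Then $\langle u_\pm^\perp|u_\pm\rangle=0$ and $\langle u_\pm^\perp|u_\mp\rangle=\sin2t$. Fix a cut $T$. The sides $T$ and $\bar T$ apply, respectively, the filters

$$
F=|0\rangle\langle0\cdots0|+|1\rangle\langle u_-^\perp\cdots u_-^\perp|,\qquad
G=|0\rangle\langle0\cdots0|+|1\rangle\langle u_+^\perp\cdots u_+^\perp,1| .
$$

The last entry in $G$ belongs to party $M$. Both operators are contractions.

We claim that $F\otimes G$ annihilates every noise vector except $|w_{T,T}\rangle$. The vector $|w_{S,T'}\rangle$ has $|0\rangle$ on one side of $T'$, and local vectors orthogonal to $|0\rangle$ on the other side. It is therefore annihilated unless $T'=T$. For $T'=T$ and $S\ne T$, there are two cases:

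- If $S\subsetneq T$, a party in $T\setminus S$ holds $|u_-\rangle$, and $F$ gives zero.
- If $S\not\subseteq T$, a party in $S\setminus T$ holds $|u_+\rangle$, and $G$ gives zero.

The filters thus map $Z\rho$ to

$$
\xi=\big[\sqrt{1-p}\,|00\rangle+\sqrt{p'}\,|11\rangle\big]+q'|01\rangle\langle01|,
$$

where $p'=cp$ and $q'=p^{\lambda_T}(\sin2t)^{2(M-1-|T|)}$. The nonzero eigenvalues of $\xi$ are $1-p+p'$ and $q'$. Those of its second marginal are $1-p$ and $p'+q'$.

Put $\eta(x)=-x\log x$. Applying (F5) to the copies that pass the filters gives

$$
Z\,E_{D,T}(\rho)\ge\big(\eta(q'+p')-\eta(q')\big)-\big(\eta(1-p+p')-\eta(1-p)\big).
$$

By concavity of $\eta$, the right-hand side is at least

$$
p'\big(\eta'(p'+q')-\eta'(1-p)\big)=p'\log\frac{1-p}{p'+q'} .
$$

Since $1-p\ge1/2$ and $p'+q'\le2p^{\lambda_T}$, Eq. (4) follows.

### 2. A single-copy operator inequality

For complex numbers $z=(z_S)$, define

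$$
|\chi_S\rangle:=\sqrt{1-p}\,|0\rangle^{\otimes M}+\sqrt{\Lambda p}\,z_S|v_S\rangle,\qquad
|\Psi_z\rangle:=\frac1{m+1}\sum_S|\chi_S\rangle .
$$

By Eq. (7), $|\Psi_z\rangle=|\Psi\rangle$ when all $z_S=1$. For each cut, consider the torus

$$
\mathbb T_T:=\{z:\ |z_S|^2=q_{S,T}\text{ for all }S\}.
$$

**Lemma 3.** *For $z\in\mathbb T_T$, there is a positive operator $\Sigma_{T,z}$, continuous in $z$ and separable across $T$, such that*

$$
[\Psi_z]+\tau\le\Sigma_{T,z},\qquad\operatorname{Tr}\Sigma_{T,z}\le Z+2\Lambda p .
$$

*Proof.* We first note that the two-qubit operator

$$
\big[c_0|00\rangle+c_1|11\rangle\big]+\mu|01\rangle\langle01|+\mu'|10\rangle\langle10| \tag{9}
$$

is separable whenever $c_0,\mu,\mu'>0$ and $\mu\mu'=|c_0c_1|^2$. To see this, choose $\alpha,\beta$ with $|\alpha|^2=\mu'$, $|\beta|^2=\mu$, and $\alpha\beta=c_0c_1$. Then Eq. (9) is the average of $[x_\theta]$ over a uniform phase $\theta$, where

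$$
|x_\theta\rangle=c_0^{-1}\big(c_0|0\rangle+e^{i\theta}\alpha|1\rangle\big)\otimes\big(c_0|0\rangle+e^{-i\theta}\beta|1\rangle\big).
$$

Let $|w'_{S,T}\rangle$ be obtained from $|v_S\rangle$ by resetting the side that is not reset in $|w_{S,T}\rangle$. The four vectors $|0\rangle^{\otimes M}$, $|w_{S,T}\rangle$, $|w'_{S,T}\rangle$, $|v_S\rangle$ form an orthonormal two-qubit product basis across $T$. Since $|z_S|^2=q_{S,T}$, the operator

$$
X_S:=[\chi_S]+(m+1)\,q_{S,T}[w_{S,T}]+\frac{(1-p)\Lambda p}{m+1}[w'_{S,T}]
$$

has the form of Eq. (9). Hence

$$
\Sigma_{T,z}:=\frac1{m+1}\sum_SX_S+\sum_S\sum_{T'\ne T}q_{S,T'}[w_{S,T'}]
$$

is separable across $T$. Regrouping the terms gives

$$
\Sigma_{T,z}=\frac1{m+1}\sum_S[\chi_S]+\tau+\frac{(1-p)\Lambda p}{(m+1)^2}\sum_S[w'_{S,T}] .
$$

The first term dominates $[\Psi_z]$ by Eq. (2), and its trace is at most $1+\Lambda p$. The last term is positive and has trace at most $\Lambda p$. ∎

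### 3. Many copies

Expand over subsets $I$ of the $n$ copies:

$$
\rho^{\otimes n}=Z^{-n}\sum_I[\Psi]^{\otimes I}\otimes\tau^{\otimes I^c}.
$$

For a multi-index $k=(k_S)$, let $|\Psi_{I,k}\rangle$ be the coefficient of $z^k=\prod_Sz_S^{k_S}$ in the polynomial $|\Psi_z\rangle^{\otimes I}$. Write $|k|=\sum_Sk_S$ and put

$$
L:=\lfloor np/Z+n^{2/3}\rfloor,\qquad
|\tilde\Psi_I\rangle:=\sum_{|k|\le L}|\Psi_{I,k}\rangle,\qquad
\tilde\rho_n:=Z^{-n}\sum_I[\tilde\Psi_I]\otimes\tau^{\otimes I^c}.
$$

*Approximation.* By Eq. (7), $|\tilde\Psi_I\rangle$ is the orthogonal projection of $|\Psi\rangle^{\otimes I}$ onto the terms with at most $L$ factors $|1\rangle^{\otimes M}$. The discarded part has squared norm $\Pr\{{\rm Bin}(|I|,p)>L\}$. The weights $Z^{-n}(\operatorname{Tr}\tau)^{n-|I|}$ describe a random set that contains each copy independently with probability $1/Z$. The triangle inequality and concavity of the square root give

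$$
\|\tilde\rho_n-\rho^{\otimes n}\|_1\le2\sqrt{\Pr\{{\rm Bin}(n,p/Z)>L\}}\longrightarrow0 .
$$

*Domination of one term.* Let $\mathbb E_T$ denote the uniform average over $z\in\mathbb T_T$. For every cut $T$, Cauchy's coefficient formula reads

$$
|\Psi_{I,k}\rangle=\mathbb E_T\big(z^{-k}|\Psi_z\rangle^{\otimes I}\big).
$$

On this torus $|z^{-k}|^2=2^{\ell\lambda_Tk_T}$. Equation (2) therefore gives

$$
[\Psi_{I,k}]\le2^{\ell\lambda_Tk_T}\,\mathbb E_T\big([\Psi_z]^{\otimes I}\big).
$$

Tensor with $\tau^{\otimes I^c}$, sum over $I$, and use Lemma 3:

$$
\begin{aligned}
Z^{-n}\sum_I[\Psi_{I,k}]\otimes\tau^{\otimes I^c}
&\le2^{\ell\lambda_Tk_T}Z^{-n}\,\mathbb E_T\big(([\Psi_z]+\tau)^{\otimes n}\big)\\
&\le2^{\ell\lambda_Tk_T}Z^{-n}\,\mathbb E_T\big(\Sigma_{T,z}^{\otimes n}\big)\\
&\le2^{\ell\lambda_Tk_T+3\Lambda np/Z}\,\sigma_T .
\end{aligned} \tag{10}
$$

Here $\sigma_T\in{\rm SEP}_T$ is the normalization of $\mathbb E_T(\Sigma_{T,z}^{\otimes n})$. The last line uses $\log(1+2x)\le3x$ for $x\ge0$.

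*Choice of the cut.* There are $\nu\le(L+1)^{m+1}=2^{o(n)}$ multi-indices with $|k|\le L$, and Eq. (2) gives $[\tilde\Psi_I]\le\nu\sum_{|k|\le L}[\Psi_{I,k}]$. Equation (10) holds for every pair $(k,T)$, so we may choose a different cut $T(k)$ for each $k$. This yields

$$
\tilde\rho_n\le\nu\,2^{3\Lambda np/Z}\sum_{|k|\le L}2^{\ell\lambda_{T(k)}k_{T(k)}}\,\sigma_{T(k)} . \tag{11}
$$

First choose the same cut $T$ for all $k$. Since $k_T\le L$ and $L/n\to p/Z$, Eq. (11) and Lemma 1 give Eq. (5).

Next choose $T(k)$ to minimize $\lambda_Tk_T$. If the minimum is $y$, then

$$
L\ge\sum_Tk_T\ge y\sum_T\frac1{\lambda_T},
$$

so $y\le L\,\mathsf H(\lambda)$. Equation (11) becomes

$$
\tilde\rho_n\le\nu^2\,2^{\ell L\mathsf H(\lambda)+3\Lambda np/Z}\,\sigma,\qquad\sigma:=\frac1\nu\sum_{|k|\le L}\sigma_{T(k)}\in{\rm BS}.
$$

Lemma 1 now gives Eq. (6). ∎
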